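# SAMPLING AND WHITE NOISE GIVE THE SAME ESTIMATION ERRORS, UP TO CONSTANTS, FOR HÖLDER DENSITIES BOUNDED AWAY FROM ZERO

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a class of densities on $[0,1]^d$ which are uniformly bounded away from zero and infinity and uniformly Hölder continuous of some order $\alpha>0$. Let $Tf$ be any parameter with values in a compact metric space, for example a derivative $f^{(p)}$ ranging over a compact set in the $L_2$ or the uniform norm. We show that every estimator of $Tf$ based on a sample is matched by a randomized estimator in the model $dY=f\,dx+n^{-1/2}dW$, and conversely. At each $f$ the error of the new estimator has no heavier a tail than that of the old one, apart from constant factors in the error, the probability and the sample size, and remainders $n^{-A}$ with $A$ arbitrary. Bounds on moments and summable tail bounds, hence the almost sure rates derived from them, pass between the two models. This holds for every $\alpha$ and $d$, although equivalence in Le Cam's sense fails for $\alpha\le 1/2$ already when $d=1$.

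*Key words and phrases:* Density, derivatives, white noise, comparison of experiments, moments, almost sure convergence, rates.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$. For a recursive kernel estimator $f_n^{(p)}$ of the $p$th derivative, Cheng [6] bounded all moments of $\|f_n^{(p)}-f^{(p)}\|_{L_2}$ and the tail probabilities of the uniform error. From these bounds he obtained almost sure rates of convergence at each fixed $f$. The two norms needed different arguments, and each new class of densities, norm or parameter ordinarily needs another.

It is commonly expected that the best results of this kind agree with those in the Gaussian model

$$(1.1)\qquad dY(x)=f(x)\,dx+n^{-1/2}dW(x).$$

For a particular estimator, a Gaussian approximation can sometimes be justified directly, as in Silverman [21]. For all estimators at once, the basic result is due to Nussbaum [14]. He proved that sampling is asymptotically equivalent, in Le Cam's sense, to a white noise model with drift $f^{1/2}$, provided that the densities are bounded away from zero and Hölder continuous of order greater than $1/2$ on $[0,1]$. See also Brown, Carter, Low and Zhang [3] and Ray and Schmidt-Hieber [18].

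This theory has two limitations. First, equivalence fails at smoothness $1/2$ and below (Brown and Zhang [4]). In $d$ variables the corresponding threshold is $d/2$ (see Reiss [19] for regression), which excludes twice differentiable densities as soon as $d\ge4$. Second, the available bounds for the Le Cam distance are not summable in $n$. Even for smooth densities they do not carry over high moments or the tail bounds needed in the Borel–Cantelli lemma.

Without a smoothness threshold, rates have been characterized in two special situations. When the loss is the intrinsic distance between densities, they are determined by metric entropy (Birgé [1], Yang and Barron [23], Shrotriya and Neykov [20]). For a real linear functional on a convex class, they are determined by a modulus of continuity (Donoho and Liu [7], Polyanskiy and Wu [15]). In both cases the same quantity governs the Gaussian problem. For general losses on convex models, Chen et al. [5] give upper and lower bounds which agree within polynomial factors.

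Here we compare the two models directly. For the classes described in the Summary, and for any metric $\rho$ on a compact space of diameter at most one, we prove that to each estimator $\hat T$ in one model corresponds an estimator $\tilde T$ in the other, of sample size larger by a constant factor, such that

$$\mathrm P_f[\rho(\tilde T,Tf)>Ct]\le C\,\mathrm P_f[\rho(\hat T,Tf)>t]+n^{-A}$$

for all $f$ and all $t\ge n^{-A}$. The class need not be convex, the parameter need not be linear or continuous, and $C$ does not depend on $T$ or $\rho$. Since the inequality holds at each $f$, it applies to adaptive rates as well as minimax rates.

On uniform neighbourhoods of radius $n^{-c}$ no smoothness is required, and the sample size need only be multiplied by $1+o(1)$. There the mean squared error in a Hilbert norm is reproduced with constant one, whereas for general metrics the factor multiplying $t$ cannot be less than two.

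The proof has two steps. We first adjoin to each model a few Poisson processes which have large jumps but carry only a polynomially small fraction of the information. They are chosen so that posterior draws have almost the same joint law in the two enlarged models. We then show that, when the loss is a metric, these auxiliary processes can be replaced by $o(n)$ ordinary observations.

## 2. Main results

Let $\nu$ be a probability measure on a countably generated measurable space, and let $\mathcal F$ be a set of probability densities with respect to $\nu$. In the experiment $\mathcal S_n$ we observe a sample of size $n$ from $f\in\mathcal F$. In the experiment $\mathcal W_s$ we observe

$$Y(\phi)=\int\phi f\,d\nu+s^{-1/2}W(\phi),\qquad \phi\in L_2(\nu),$$

where $W$ is standard white noise on $L_2(\nu)$. We call $n$ and $s$ the *sizes* of these experiments. Let $(\mathcal Y,\rho)$ be a compact metric space of diameter at most one, and let $T:\mathcal F\to\mathcal Y$ be any map. Estimators take values in $\mathcal Y$ and may be randomized.

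We begin with the local comparison.

**THEOREM 2.1.** *Let $0<c\le1$ and $A\ge1$. There are constants $C$ and $n_0$, depending only on $c$ and $A$, with the following property. Assume that*

(i) $n\ge n_0$ *and* $n'\ge n+n^{1-c/5}$;

(ii) $\sup_x|f(x)-1|\le n^{-c}$ *for every $f\in\mathcal F$.*

*Then for every estimator $\hat T$ in $\mathcal S_n$ there is an estimator $\tilde T$ in $\mathcal W_{n'}$ such that*

$$(2.1)\qquad \mathrm P_f[\rho(\tilde T,Tf)>Ct]\le C\,\mathrm P_f[\rho(\hat T,Tf)>t]+n^{-A}$$

*for all $f\in\mathcal F$ and $t\ge n^{-A}$. Likewise, for every $\hat T$ in $\mathcal W_n$ there is a $\tilde T$ in $\mathcal S_{n'}$ satisfying* (2.1).

PROOF. We compare Bayes risks in Lemmas 2.1–2.4 and then apply a minimax theorem. Throughout, $n$ is large in terms of $c$ and $A$, and constants implied by $O(\cdot)$ depend only on these two numbers. Put

$$\gamma=n^{-c},\qquad L=A\log_2n+1,\qquad N=\lceil18(A+2)\log n\rceil .$$

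A *level* is a number $2^{-j}\ge n^{-A}$, where $j\ge0$ is an integer. There are at most $L$ levels.

Fix a finite set $\Theta$ of pairs $\theta=(f_\theta,t_\theta)$, with $f_\theta\in\mathcal F$ and $t_\theta$ a level, and fix a positive prior $\pi$ on $\Theta$. Write $h_\theta=f_\theta-1$ and $y_\theta=Tf_\theta$. The letter $\tau$ runs over the levels which occur in $\Theta$, and $\Theta_\tau=\{\theta:t_\theta\le\tau\}$. For an experiment $\mathcal E$ and $b\ge1$ define

$$B(\mathcal E,b)=\inf_{\hat y}\mathrm P[\rho(\hat y,y_\theta)>bt_\theta],$$

where $\theta$ has law $\pi$ and $\hat y$ is an estimator in $\mathcal E$. The loss depends on $\hat y$ only through a subset of $\Theta$, so the infimum is attained by a nonrandomized estimator with finitely many values.

We shall twice use the following observation. Given an event $D$ and a $\sigma$-field $\mathcal G$, call $\tau$ *spoiled* if $\mathrm P(D\mid\mathcal G,\ \theta\in\Theta_\tau)>1/3$. Then

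$$(2.2)\qquad \mathrm P[\text{some }\tau\ge t_\theta\text{ is spoiled}]\le3\,\mathrm P(D).$$

Indeed, given $\mathcal G$, the event on the left is either empty or equal to $\{\theta\in\Theta_{\tau^*}\}$, where $\tau^*$ is the largest spoiled level.

For $0<\xi\le1/(10\gamma)$, let $\mathcal P(\xi,s)$ be the experiment in which we observe a Poisson process of intensity

$$s\xi^{-2}(1+\xi h_\theta)\,d\nu ,$$

and put $\mathcal P(0,s)=\mathcal W_s$. We again call $s$ the size. Thus $\mathcal P(1,s)$ is a sample of Poisson size with mean $s$. The sign $\otimes$ joins observations which are independent given $\theta$. By sufficiency, $\mathcal P(\xi,s)\otimes\mathcal P(\xi,s')$ is equivalent to $\mathcal P(\xi,s+s')$.

Call a function $\Phi$ on $(0,\infty)^\Theta$ *admissible* if it is twice continuously differentiable and homogeneous of degree one, and if $\Phi$, $z_i\partial_i\Phi$ and $z_iz_j\partial_{ij}\Phi$ are bounded in absolute value by a multiple of $|z|=\sum_\theta z_\theta$. For such a function set

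$$\varphi_{z,x}(\xi)=\Phi\big((z_\theta(1+\xi h_\theta(x)))_{\theta\in\Theta}\big),$$

$$G_{z,x}(\xi)=\frac{\varphi_{z,x}(\xi)-\varphi_{z,x}(0)-\xi\varphi_{z,x}'(0)}{\xi^2}=\int_0^1(1-v)\varphi_{z,x}''(v\xi)\,dv .$$

The last expression also defines $G_{z,x}(0)$.

**LEMMA 2.1.** *Let $\mu$ be the posterior distribution in a finite product $\bigotimes_j\mathcal P(\xi_j,s_j)$, and let $\Phi$ be admissible. Then $\mathrm E\,\Phi(\mu)$ is continuously differentiable in the sizes, and*

$$(2.3)\qquad \frac{\partial}{\partial s_j}\mathrm E\,\Phi(\mu)=\mathrm E\int G_{\mu,x}(\xi_j)\,\nu(dx).$$

PROOF. Let $\mathrm E_0$ refer to $h=0$. Let $\Lambda_\theta$ be the likelihood ratio of $\theta$ with respect to this law, and put $z_\theta=\pi_\theta\Lambda_\theta$. The marginal law of the data has density $|z|$, and $\mu=z/|z|$. By homogeneity, $\mathrm E\,\Phi(\mu)=\mathrm E_0\Phi(z)$.

Regard $s_j$ as time, and recall that $\int h_\theta\,d\nu=0$. If $\xi_j>0$, the vector $z$ changes only by jumps. It is multiplied coordinatewise by $1+\xi_jh(x)$ at rate $\xi_j^{-2}\nu(dx)$. Since $\int\varphi'_{z,x}(0)\,\nu(dx)=0$, its generator applied to $\Phi$ equals $\int G_{z,x}(\xi_j)\,\nu(dx)$.

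If $\xi_j=0$, then $dz_\theta=z_\theta\,dW_\theta$, where the $W_\theta$ are Brownian motions with covariances $\int h_\theta h_{\theta'}\,d\nu$. The generator is now $\frac12\int\varphi''_{z,x}(0)\,\nu(dx)$, which is the same expression.

The vector $z$ is continuous in probability and has second moments locally bounded in the sizes. Together with admissibility, this allows us to take expectations in Itô's formula and shows that the partial derivatives are continuous. Since $G_{z,x}$ is homogeneous in $z$, we obtain (2.3). ∎

Lemma 2.1 holds for any finite parameter set carrying functions $h_\theta$ as above. We write $I(\cdot\,;\cdot)$ for mutual information, and use the same symbol for an experiment and its observation.

**LEMMA 2.2.** *Let $H=\bigotimes_j\mathcal P(\xi_j,s_j)$ have total size $\sigma=\sum_js_j$, and let $Z=\mathcal P(\xi,2\sigma)$, where $\xi$ and all $\xi_j$ lie in $[0,1/(10\gamma)]$. Let $U$ take finitely many values, let $(\theta,U)$ have any joint law, and let the observations be independent of $U$ given $\theta$. Then*

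$$I(U;H)\le I(U;Z)\qquad\text{and}\qquad I(U;H)\le\sigma\gamma^2 .$$

PROOF. Take the pair $(\theta,U)$, restricted to its support, as the parameter. Put $z_u=\sum_\theta z_{(\theta,u)}$ and $\Phi(z)=\sum_uz_u\log(z_u/|z|)$. This function is admissible, and $\mathrm E\,\Phi(\mu)$ is minus the conditional entropy of $U$ given the data.

For fixed $\mu$ and $x$, let $\bar h$ be the mean of $h_\theta(x)$ under $\mu$, and let $\bar h_u$ be its mean given $U=u$. Differentiation gives

$$\varphi''_{\mu,x}(w)=\sum_u\frac{\mu_u\bar h_u^2}{1+w\bar h_u}-\frac{\bar h^2}{1+w\bar h}=\sum_u\frac{\mu_u(\bar h_u-\bar h)^2}{(1+w\bar h)^2(1+w\bar h_u)} .$$

For $0\le w\le1/(10\gamma)$ the denominators lie between $(0.9)^3$ and $(1.1)^3$. Consequently

$$G_{\mu,x}(\xi_j)\le2G_{\mu,x}(\xi),\qquad G_{\mu,x}(\xi_j)\le\gamma^2 .$$

The second inequality and (2.3) give $I(U;H)\le\sigma\gamma^2$. The first shows that the information about $U$ in

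$$\bigotimes_j\mathcal P(\xi_j,(1-v)s_j)\otimes\mathcal P(\xi,2v\sigma)$$

is nondecreasing in $v\in[0,1]$. ∎

The next lemma constructs the auxiliary processes.

**LEMMA 2.3.** *Let $\{e,e'\}=\{0,1\}$ and $s\le2n$. There are a number $s'=s+O(n^{1-c/2})$ and an experiment $H$ as in Lemma 2.2, of total size $O(n^{1-c/2})$, such that*

$$(2.4)\qquad B(\mathcal P(e',s')\otimes H,\,3)\le4B(\mathcal P(e,s),\,1)+4n^{-A-1}.$$

PROOF. *A rule based on posterior draws.* Let $\mu$ be the posterior in an experiment $\mathcal E$ of the kind considered in Lemma 2.1. For every $\tau$, draw $N$ points independently from $\mu(\cdot\mid\Theta_\tau)$. Say that $y\in\mathcal Y$ *fits* $\tau$ if more than half of these $N$ points $\theta'$ satisfy $\rho(y,y_{\theta'})\le\tau$. Find the smallest $\tau$ for which some $y$ fits all levels $\ge\tau$, and let $\tilde y$ be such a $y$. If there is no such $\tau$, let $\tilde y$ be a fixed point. We make these choices once for all, so that $\tilde y$ is a function of the draws alone.

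Let $\hat y$ attain $B(\mathcal E,1)$, and put $D=\{\rho(\hat y,y_\theta)>t_\theta\}$. Apply (2.2), conditioning on the data. If $\tau$ is not spoiled, Hoeffding's inequality shows that $\hat y$ fits $\tau$ except with probability $e^{-N/18}$. If $\hat y$ fits all levels $\ge t_\theta$, then $\tilde y$ also fits $t_\theta$. The two majorities at this level share a point, whence $\rho(\tilde y,\hat y)\le2t_\theta$. Therefore

$$(2.5)\qquad \mathrm P[\rho(\tilde y,y_\theta)>3t_\theta]\le4B(\mathcal E,1)+Le^{-N/18}.$$

The left side equals $\mathrm E\,\Phi(\mu)$, where

$$\Phi(z)=\sum_{\theta}\ \sum_{(\theta_{\tau i})}z_\theta\prod_\tau\prod_{i=1}^N\frac{z_{\theta_{\tau i}}}{z(\Theta_\tau)}\ \mathbf 1\{\rho(\tilde y,y_\theta)>3t_\theta\}$$

and the inner sum is over all arrays of draws $\theta_{\tau i}\in\Theta_\tau$. The function $\Phi$ is admissible and does not depend on $\mathcal E$.

*Interpolation in the jump size.* Put $R=1/(8NL\gamma)$. For a positive probability vector $\mu$, the function $\varphi_{\mu,x}$ is rational. On the complex disc $|\xi|\le R$ it has no pole and satisfies

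$$|\varphi_{\mu,x}(\xi)|\le(1+R\gamma)^{NL+1}(1-R\gamma)^{-NL}\le2 .$$

By Cauchy's estimate, $G=G_{\mu,x}$ is analytic there and $|G|\le6/R^2\le1$ on the boundary.

Let $\Delta=n^{c/2}$ and $J=\lceil4(A+2)/c\rceil$. Let $a_0,\dots,a_J$ be the values at the point $1$ of the Lagrange basis polynomials for the nodes $0,\Delta,\dots,J\Delta$. Explicitly,

$$a_0=\prod_{i=1}^J\Big(1-\frac1{i\Delta}\Big),\qquad a_j=\frac1{j\Delta}\prod_{\substack{1\le i\le J\\ i\ne j}}\frac{i\Delta-1}{(i-j)\Delta}\quad(j\ge1).$$

Thus $|a_j|\le\binom Jj/\Delta$ for $j\ge1$, and

$$(2.6)\qquad 1-J/\Delta\le a_0\le1,\qquad \sum_{j\ge1}|a_j|\le2^J/\Delta .$$

With $\omega(\zeta)=\prod_{j=0}^J(\zeta-j\Delta)$, the residue theorem gives

$$G(1)-\sum_{j=0}^Ja_jG(j\Delta)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\omega(1)\,G(\zeta)}{\omega(\zeta)(\zeta-1)}\,d\zeta .$$

Here $2J\Delta/R=16JNL\,n^{-c/2}\le n^{-c/4}$. Moreover $|\omega(1)|\le(J\Delta)^J$, while on the contour $|\omega(\zeta)|\ge R(R/2)^J$ and $|\zeta-1|\ge1$. Hence, uniformly in $\mu$ and $x$,

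$$(2.7)\qquad \Big|G(1)-\sum_{j=0}^Ja_jG(j\Delta)\Big|\le(2J\Delta/R)^J\le n^{-A-2}.$$

*The two enlarged experiments.* Put $s'=s/a_0$, so that $s\le s'\le3n$, and define

$$H_0=\bigotimes_{j\ge1,\ a_j>0}\mathcal P(j\Delta,s'a_j),\qquad H_1=\bigotimes_{j\ge1,\ a_j<0}\mathcal P(j\Delta,s'|a_j|),$$

$$\mathcal E_0=\mathcal P(0,s)\otimes H_0,\qquad \mathcal E_1=\mathcal P(1,s')\otimes H_1 .$$

Join $\mathcal E_1$, with all its sizes multiplied by $v$, to $\mathcal E_0$, with all its sizes multiplied by $1-v$. By Lemma 2.1,

$$\frac d{dv}\mathrm E\,\Phi(\mu)=s'\,\mathrm E\int\Big[G_{\mu,x}(1)-\sum_{j=0}^Ja_jG_{\mu,x}(j\Delta)\Big]\nu(dx).$$

By (2.7), the failure probabilities of $\tilde y$ in $\mathcal E_0$ and in $\mathcal E_1$ differ by at most $3n^{-A-1}$. Together with (2.5), this yields

$$B(\mathcal E_{e'},3)\le4B(\mathcal E_e,1)+4n^{-A-1}.$$

Now $\mathcal E_e$ is at least as informative as $\mathcal P(e,s)$, and $\mathcal P(e',s')\otimes H_{e'}$ is at least as informative as $\mathcal E_{e'}$. This proves (2.4) with $H=H_{e'}$. The bounds on the sizes follow from (2.6). ∎

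It remains to dispense with $H$.

**LEMMA 2.4.** *Let $X$, $H$ and $Z$ be experiments. Suppose that $I(U;H)\le I(U;Z)$ and $I(U;H)\le I_0$ for every pair $(\theta,U)$ as in Lemma 2.2. Then for all positive integers $k$ and $m$ and all $b\ge1$,*

$$(2.8)\qquad B\big(X\otimes Z^{\otimes km},(4k+2)b\big)\le4\cdot3^{k+1}\big[B(X\otimes H,b)+L3^{-N}\big]+8LI_0(N/m)^k .$$

PROOF. Let $\hat y=\hat y(X,H)$ attain $\eta=B(X\otimes H,b)$, and let $\mathcal Y_0$ be its finite range. Write $\mathcal G_i=(X,Z_1,\dots,Z_i)$, where the $Z_l$ are conditionally independent copies of $Z$. Let $I_\tau$ denote information computed conditionally on $\theta\in\Theta_\tau$. Define

$$\eta_0=\eta,\qquad \eta_{j+1}=3\eta_j+4\eta+L3^{-N},$$

so that $\eta_k\le3^{k+1}(\eta+L3^{-N})$.

A *hint at time $i$* is a family $U=(U_\tau)$ of points of $\mathcal Y_0$ generated from $(\theta,\mathcal G_i)$ by a Markov kernel. A hint may therefore depend on the unknown parameter. It is said to have *order $j$* if the event

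$$D=\{\rho(U_\tau,y_\theta)>(2j+1)b\tau\ \text{ for some }\tau\ge t_\theta\}$$

has probability at most $\eta_j$. Its *cost* is

$$\sum_\tau\pi(\Theta_\tau)\,I_\tau(U_\tau;\theta\mid\mathcal G_i).$$

Let $\Gamma_i(j)$ be the infimum of the costs of hints of order $j$ at time $i$. The hint $U_\tau\equiv\hat y$ has every order, so $\Gamma_i(j)\le LI_0$. We claim that

$$(2.9)\qquad \Gamma_{i+1}(j)+N^{-1}\Gamma_i(j+1)\le\Gamma_i(j).$$

Take a hint $U$ of order $j$ at time $i$. Generate $H$ and $Z_{i+1}$ independently of $(U,\mathcal G_i)$ given $\theta$, and form $\hat y=\hat y(X,H)$. For each $\tau$, draw $V_{\tau1},\dots,V_{\tau N}$ independently from the conditional law of $U_\tau$ given $\mathcal G_i$, $\hat y$ and $\theta\in\Theta_\tau$. Let $U'_\tau$ be a draw nearest to $\hat y$. After $H$ and the draws are integrated out, $U'$ is a hint at time $i$.

To find its order, put $D_0=\{\rho(\hat y,y_\theta)>bt_\theta\}$ and apply (2.2) to $D\cup D_0$, conditioning on $(\mathcal G_i,\hat y)$. Outside $D\cup D_0$, the relation $\theta\in\Theta_\tau$ implies $\rho(U_\tau,\hat y)\le(2j+2)b\tau$. If $\tau$ is not spoiled, we therefore have $\rho(U'_\tau,\hat y)\le(2j+2)b\tau$ except with probability $3^{-N}$. It follows that

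$$\rho(U'_\tau,y_\theta)\le(2j+3)b\tau\qquad\text{for all }\tau\ge t_\theta,$$

except with probability $\eta+3(\eta_j+\eta)+L3^{-N}=\eta_{j+1}$. Thus $U'$ has order $j+1$.

To bound its cost, work conditionally on $\theta\in\Theta_\tau$. Given $(\mathcal G_i,\hat y)$, the $V_{\tau l}$ are independent of each other and of $\theta$, and each has the conditional law of $U_\tau$. Hence

$$\begin{aligned}
I_\tau(U'_\tau;\theta\mid\mathcal G_i)&\le I_\tau(V_{\tau1},\dots,V_{\tau N};\hat y\mid\mathcal G_i)\le N I_\tau(U_\tau;\hat y\mid\mathcal G_i)\\
&\le NI_\tau(U_\tau;H\mid\mathcal G_i)\le NI_\tau(U_\tau;Z_{i+1}\mid\mathcal G_i)\\
&=N\big[I_\tau(U_\tau;\theta\mid\mathcal G_i)-I_\tau(U_\tau;\theta\mid\mathcal G_{i+1})\big].
\end{aligned}$$

The fourth inequality is the hypothesis, applied to the conditional law of $(\theta,U_\tau)$. The equality is the chain rule, since $Z_{i+1}$ is independent of $U_\tau$ given $(\theta,\mathcal G_i)$. As $U$ is also a hint of order $j$ at time $i+1$, we obtain (2.9) by summing with the weights $\pi(\Theta_\tau)$ and taking the infimum over $U$.

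By (2.9), each $\Gamma_i(j)$ is nonincreasing in $i$. Summing (2.9) over $m$ consecutive times gives $\Gamma_{i+m}(j+1)\le(N/m)\Gamma_i(j)$. Consequently

$$\Gamma_{km}(k)\le LI_0(N/m)^k .$$

Finally we turn a cheap hint into an estimator. Let $\delta>\Gamma_{km}(k)$, and take a hint of order $k$ at time $km$ with cost at most $\delta$. Let $Q_\tau$ be the law of $U_\tau$ given $\mathcal G_{km}$ and $\theta\in\Theta_\tau$, and let $Q_{\tau,\theta}$ be its law given $\mathcal G_{km}$ and $\theta$. The cost is the expectation of the sum of Kullback–Leibler divergences

$$\sum_{\tau\ge t_\theta}\mathrm{KL}(Q_{\tau,\theta}\,\|\,Q_\tau).$$

Let $S$ consist of those $\theta'\in\Theta$ for which

$$Q_\tau\{y:\rho(y,y_{\theta'})\le(2k+1)b\tau\}>1/2\qquad\text{for all }\tau\ge t_{\theta'} .$$

The set $S$ depends only on $\mathcal G_{km}$. By Pinsker's inequality, $\theta\in S$ whenever $\mathrm P(D\mid\theta,\mathcal G_{km})<1/4$ and the sum of divergences is at most $1/8$. Markov's inequality now gives

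$$\mathrm P(\theta\notin S)\le4\eta_k+8\delta .$$

If $S$ is not empty, choose $\theta^*\in S$ with the smallest level and use the estimate $y_{\theta^*}$. If $\theta\in S$, then for $\tau=t_\theta$ the balls of radius $(2k+1)b\tau$ about $y_\theta$ and $y_{\theta^*}$ both have $Q_\tau$-measure greater than $1/2$. They intersect, so $\rho(y_{\theta^*},y_\theta)\le(4k+2)bt_\theta$. Letting $\delta$ decrease to $\Gamma_{km}(k)$ proves (2.8). ∎

PROOF OF THEOREM 2.1. Let $\mathcal E$ be the given experiment, of size $n$, and let $\mathcal E'$ be the other one, of size $n'$. Put $e=1$ if $\mathcal E=\mathcal S_n$ and $e=0$ otherwise, and put $e'=1-e$.

A Poisson variable with mean at most $2n$ deviates from its mean by $n^{3/4}$ or more with probability at most $2\exp(-n^{1/2}/6)$. Up to this probability, $\mathcal E$ can therefore be simulated from $\mathcal P(e,s)$ with $s=n+n^{3/4}$.

Apply Lemma 2.3, and let $\sigma=O(n^{1-c/2})$ be the total size of $H$. By Lemma 2.2, we may apply Lemma 2.4 with

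$$X=\mathcal P(e',s'),\quad Z=\mathcal P(e',2\sigma),\quad I_0=n,\quad b=3,\quad m=\lceil n^{c/4}\rceil,\quad k=\lceil8(A+3)/c\rceil .$$

Since $N/m\le n^{-c/8}$, the last term of (2.8) is at most $8Ln^{-A-2}$. The experiment $X\otimes Z^{\otimes km}$ is equivalent to $\mathcal P(e',s'')$, where

$$s''=s'+2km\sigma=n+O(n^{1-c/4})\le n'-n^{3/4}.$$

It can thus be simulated from $\mathcal E'$, again up to an exponentially small probability. Combining (2.4) and (2.8), we find a constant $C_0=C_0(c,A)$ such that

$$(2.10)\qquad B(\mathcal E',C_0)\le C_0B(\mathcal E,1)+n^{-A}$$

for every $\Theta$ and $\pi$.

The experiment $\mathcal E'$ is dominated and $\mathcal Y$ is compact. Its randomized estimators therefore form a convex set which is compact in the usual weak topology, and the risk for a bounded lower semicontinuous loss is a lower semicontinuous affine function on this set (Strasser [22], Sections 42–46). In particular this applies to

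$$\tilde T\mapsto\mathrm P_f[\rho(\tilde T,Tf)>C_0t]-C_0\,\mathrm P_f[\rho(\hat T,Tf)>t]$$

for each $f\in\mathcal F$ and each level $t$. By (2.10), every finite convex combination of these functions has minimum at most $n^{-A}$. By Fan's minimax theorem [8], a single $\tilde T$ makes all of them at most $n^{-A}$.

Every $t\in[n^{-A},1]$ satisfies $t\le t'\le2t$ for some level $t'$, and the case $t>1$ is trivial. Thus (2.1) holds with $C=2C_0$. ∎

*Remarks.* (a) Several ingredients are borrowed. Differentiation along a path of experiments follows Lindeberg's method and the interpolation of Guerra and Toninelli [9]; see Korada and Montanari [10]. The relation between $H$ and $Z$ in Lemma 2.2 is the "less noisy" order of Körner and Marton [11], studied through $\chi^2$-distances by Makur and Polyanskiy [13]. The choice among levels is a form of Lepskii's method [12]. The telescoping of information in Lemma 2.4 resembles the conditioning argument of Raghavendra and Tan [17].

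(b) Theorem 2.1 asserts existence only. The estimator $\tilde T$ need not be recursive or easy to compute, even when $\hat T$ is.

We now pass to fixed classes. In the next two theorems $\nu$ is Lebesgue measure on $[0,1]^d$, so that $\mathcal W_n$ is the model (1.1).

**THEOREM 2.2.** *Let $0<\alpha\le1$ and $A\ge1$, and let $M$ be a positive integer. Assume that every $f\in\mathcal F$ satisfies*

(i) $M^{-1}\le f\le M$;

(ii) $|f(x)-f(x')|\le M|x-x'|^\alpha$ *for all $x,x'\in[0,1]^d$.*

*Then both conclusions of Theorem 2.1 hold for $n\ge n_0$ and $n'=3Mn$, where $C$ and $n_0$ depend only on $\alpha$, $d$, $M$ and $A$.*

PROOF. Split off from the experiment of size $3Mn$ an independent part of size $n$. Divide $[0,1]^d$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. On each cube take the usual unbiased estimate of the average of $f$, rounded to a multiple of $1/n$. By (ii) and Bernstein's inequality, or the normal tail bound, this histogram is uniformly within

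$$\delta_n=\text{const}\cdot(n^{-1/8}+n^{-\alpha/(2d)})$$

of $f$, except with probability at most $n^{-A-1}$.

To each of the countably many possible histograms assign a member $g$ of $\mathcal F$ within $\delta_n$ of it, if there is one, and an arbitrary member otherwise. Put $c=\alpha/(20d)$. For large $n$, outside the exceptional event, $f$ belongs to

$$\mathcal F_g=\{f\in\mathcal F:\ \sup_x|f(x)/g(x)-1|\le(Mn)^{-c}\}.$$

Apply Theorem 2.1, with $A+1$ in place of $A$, to the densities $f/g$, $f\in\mathcal F_g$, with respect to $g\,dx$. The corresponding white noise experiment $\mathcal W^g_s$ is

$$dY=f\,dx+(g/s)^{1/2}dW .$$

By (i), adding independent noise converts $\mathcal W_{Ms}$ into $\mathcal W_s^g$, and $\mathcal W^g_{Ms}$ into $\mathcal W_s$.

An estimator in $\mathcal S_n$ is therefore matched on $\mathcal F_g$ by one in $\mathcal W^g_{2n}$, and hence by one in $\mathcal W_{2Mn}$. An estimator in $\mathcal W_n$ may be regarded as one in $\mathcal W^g_{Mn}$, and is matched on $\mathcal F_g$ by one in $\mathcal S_{2Mn}$. In either case, apply the estimator belonging to the selected $g$ to the unused data, whose size is at least $2Mn$. The two remainders add up to at most $2n^{-A-1}\le n^{-A}$. ∎

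*Remarks.* (a) The lower bound in (i) is not needed to pass from white noise to a sample. Replacing each observation by a uniform variable with probability $1/2$ produces a sample from $(1+f)/2$. White noise of size $4n$ for this density is equivalent to white noise of size $n$ for $f$. Hence $n'=12\max(M,2)\,n$ suffices.

(b) The drift must be $f$ rather than $f^{1/2}$. With drift $f^{1/2}$ the functional $\int f^{1/2}dx$ is linear and can be estimated at the rate $n^{-1/2}$. From a sample, with $d=1$ and $\alpha<1/4$, it cannot be estimated over a Hölder class faster than $n^{-4\alpha/(4\alpha+1)}$ (Birgé and Massart [2]).

For derivatives we obtain the following statement about the two modes of convergence studied in [6].

**THEOREM 2.3.** *Let $p$ be a multi-index and let $A>1$. Assume that $\mathcal F$ satisfies the conditions of Theorem 2.2 and is bounded in $C^r([0,1]^d)$ for some real $r>|p|$. Let $\|\cdot\|$ be any norm on $C([0,1]^d)$ dominated by the uniform norm. Let $\hat f_n^{(p)}$ be estimators in $\mathcal W_n$ with values in the uniform closure of $\{f^{(p)}:f\in\mathcal F\}$. Then there are estimators $\tilde f_n^{(p)}$ in $\mathcal S_{3Mn}$ with the following properties.*

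(i) *For every $q\ge1$, uniformly in $f\in\mathcal F$,*

$$\mathrm E_f\|\tilde f_n^{(p)}-f^{(p)}\|^q=O\big(\mathrm E_f\|\hat f_n^{(p)}-f^{(p)}\|^q+n^{-A}\big).$$

(ii) *For every $f\in\mathcal F$ and every sequence $\varepsilon_n\ge n^{-A}$ such that $\sum_n\mathrm P_f[\|\hat f_n^{(p)}-f^{(p)}\|>\varepsilon_n]<\infty$,*

$$\|\tilde f_n^{(p)}-f^{(p)}\|=O(\varepsilon_n)\qquad\text{with probability one.}$$

*The same is true with the two models interchanged.*

PROOF. The closure is compact by the Arzelà–Ascoli theorem. Multiplying the norm by a constant not exceeding one, we may assume that its diameter is at most one. Apply Theorem 2.2 with $Tf=f^{(p)}$. Integration of (2.1) gives

$$\mathrm E_f\|\tilde f_n^{(p)}-f^{(p)}\|^q\le C^{q+1}\mathrm E_f\|\hat f_n^{(p)}-f^{(p)}\|^q+(C^q+1)n^{-A},$$

which is (i). Assertion (ii) follows from (2.1) with $t=\varepsilon_n$ and the Borel–Cantelli lemma. ∎

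*Remarks.* (a) The restriction on the range of $\hat f_n^{(p)}$ is harmless, since passing to a nearest point of the closure at most doubles the error.

(b) One sequence $\tilde f_n^{(p)}$ serves all $f$ and all $q$. Taking suprema in (i) over any subclass shows that its minimax risk in either model, at size $3Mn$, is at most a constant times the sum of $n^{-A}$ and its minimax risk in the other model at size $n$. Rates attained simultaneously on several subclasses are transferred simultaneously.

(c) These theorems do not cover densities on the whole line, as considered in [6].

We turn to the size of the constant. For the mean squared error in $L_2$, or in any Hilbert space, it is one. The argument is short, and is close to the use of the less noisy order by Polyanskiy and Wu [16].

**THEOREM 2.4.** *Assume the conditions of Theorem 2.1, and let $\mathcal Y$ be a compact convex subset of a Hilbert space, of diameter at most one. Then, in either direction, there is an estimator $\tilde T$ such that*

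$$\mathrm E_f\|\tilde T-Tf\|^2\le\mathrm E_f\|\hat T-Tf\|^2+n^{-A}\qquad\text{for all }f\in\mathcal F .$$

PROOF. For a finite prior, the Bayes risk is $\mathrm E\|y_\theta\|^2-\mathrm E\,\Phi(\mu)$, where $\Phi(z)=\|\sum_\theta z_\theta y_\theta\|^2/|z|$ is admissible. With $\bar h=\sum_\theta\mu_\theta h_\theta(x)$, expansion of the square gives

$$G_{\mu,x}(\xi)=\frac{\big\|\sum_\theta\mu_\theta(h_\theta(x)-\bar h)y_\theta\big\|^2}{1+\xi\bar h}.$$

Thus each of $G_{\mu,x}(0)$ and $G_{\mu,x}(1)$ is at most $(1-\gamma)^{-1}$ times the other. Interpolating as in Lemma 2.2, we see that the Bayes risk in $\mathcal P(e',s/(1-\gamma))$ does not exceed that in $\mathcal P(e,s)$. The passage to fixed sample sizes and the minimax argument are the same as in the proof of Theorem 2.1. ∎

For general metrics a constant greater than one is unavoidable, even if the sample size is increased by a power of $n$. The example is in the spirit of Brown and Zhang [4].

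**THEOREM 2.5.** *Let $d=1$ and $0<\alpha<1/2$, and let $\delta>0$ satisfy $2\alpha(1+2\delta)<1$. For each large $n$ there are a class $\mathcal F$, a finite metric space $\mathcal Y$ of diameter one and a parameter $T$ such that*

(i) *$\mathcal F$ satisfies condition* (ii) *of Theorem 2.1 with $c=\alpha$, and the conditions of Theorem 2.2 with $M=7$;*

(ii) *some estimator in $\mathcal S_n$ satisfies $\sup_f\mathrm P_f[\rho(\hat T,Tf)>1/2]\to0$;*

(iii) *in $\mathcal W_s$ with $s=n^{1+\delta}$ we have $\inf_{\tilde T}\sup_f\mathrm P_f[\rho(\tilde T,Tf)=1]\to1$.*

PROOF. Put $K=\lceil n^{1+2\delta}\rceil$ and $\beta=K^{-\alpha}$, so that $n\beta^2\to\infty$. For $u\in\{-1,1\}^K$ let

$$f_u(x)=1+\beta u_j\sin(2\pi Kx),\qquad (j-1)/K\le x\le j/K .$$

Since $|f_u(x)-f_u(x')|\le\beta\min(2,2\pi K|x-x'|)\le2\pi|x-x'|^\alpha$, assertion (i) holds.

Let $\mathcal Y$ consist of these vectors $u$ together with all $v\in\{-1,0,1\}^K$ having at most $n$ nonzero entries. Put $\rho(u,v)=1/2$ if $u\cdot v\ge n\beta/2$, and let every other distance between distinct points be $1$. This is a metric. Set $Tf_u=u$.

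Given a sample, let $v_j$ be the sign of $\sin(2\pi KX_i)$ for the first observation $X_i$ in the $j$th interval, and let $v_j=0$ if that interval is empty. Each interval has probability $1/K$ and $n/K\to0$, so the number of occupied intervals is $n(1-o_P(1))$. Given the intervals in which the observations fall, the nonzero products $u_jv_j$ are independent with mean $2\beta/\pi$. Since $n\beta^2\to\infty$, we have $u\cdot v/(n\beta)\to2/\pi>1/2$ in probability, uniformly in $u$. This proves (ii).

In $\mathcal W_s$ there are independent sufficient statistics $Y_j\sim N(\lambda u_j,1)$, where $\lambda^2=s\beta^2/(2K)\le\beta^2n^{-\delta}$. Under the uniform prior, the $u_j$ are independent given the data, with means $\tanh(\lambda Y_j)$. With probability tending to one, $\max_j|Y_j|\le\log n$, and then all these means are at most $\beta/4$ in absolute value. On this event Chebyshev's inequality shows that, for every $v$, the posterior probability of $u\cdot v\ge n\beta/2$ is at most $16/(n\beta^2)$. Each single $u$ has posterior probability at most $(3/4)^K$. Both bounds tend to zero, which proves (iii). ∎

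*Remark.* Thus the factor multiplying $t$ in (2.1) cannot be less than two. We do not know whether it can be chosen independently of $c$ and $A$. Nor do we know whether (2.1) holds, with $n'$ a constant multiple of $n$, under the sole assumption $|f-1|\le1/2$.
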